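# A short proof that harmonizable mixture kernels are dense

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel family for Gaussian processes should be able to approximate an unknown covariance. Shen, Heinonen and Kaski showed, by discretizing a spectral measure, that harmonizable mixture kernels (HMK) approximate every harmonizable covariance pointwise. We give a short, complete proof that does not use the spectral measure. We evaluate the target kernel at two random points generated by coin tosses with sinusoidal biases. The expected value is already the trigonometric factor of an HMK, and it converges to the target by Chebyshev's inequality. The proof covers every dimension, every bounded continuous target and every nonzero continuous base kernel, with one mixture component.

## 1 INTRODUCTION

A Gaussian process model can learn only those covariance patterns that its kernel family can represent. Spectral kernels aim to remove this restriction. Mixtures in the frequency domain approximate continuous stationary kernels (Wilson and Adams, 2013). Samo and Roberts (2015, Theorem 7) approached the non-stationary case with Wiener's Tauberian theorem, but their mixture weights may be negative, so their approximants need not be kernels.

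Shen et al. (2019) introduced the *harmonizable mixture kernel* (HMK), which is positive semidefinite by construction. Their main theoretical result, Theorem 3, says that HMKs are pointwise dense in the harmonizable covariances. The proof replaces the spectral integral of the target by Darboux sums, and is sketched for a one-dimensional target with a spectral density. Jawaid et al. (2026) proved an error bound for such a discretization, for one-dimensional targets with a continuous spectral density. We know of no proof of the HMK theorem by another route.

| Reference | Main tool | Approximants are kernels | Avoids the spectral measure |
|---|---|:-:|:-:|
| Samo and Roberts (2015) | Wiener's Tauberian theorem | ✗ | ✗ |
| Shen et al. (2019) | Darboux sums of a complex measure | ✓ | ✗ |
| Jawaid et al. (2026) | Truncated Riemann sums of a density | ✓ | ✗ |
| This paper | Chebyshev's inequality | ✓ | ✓ |

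*Table 1: Approximation arguments for non-stationary spectral kernels.*

We work in the input domain instead, adapting the coin-tossing argument of Bernstein (1912). The contributions are:

- A two-step proof of the density theorem that produces an explicit convergent sequence (Theorem 1).
- A product formula that replaces the first step when approximation is required only on a given finite set (Theorem 2).
- An extension to locally uniform approximation of all continuous kernels (Theorem 3).

The proof of Theorem 1 does not depend on the other two results.

## 2 HARMONIZABLE MIXTURE KERNELS

In this section we recall the target class and the approximating family, and then state the claim to be proved.

A *kernel* is a function $k:\mathbb R^D\times\mathbb R^D\to\mathbb C$ whose Gram matrices $(k(z_j,z_l))_{j,l}$ are all Hermitian positive semidefinite. We write $\dagger$ for the conjugate transpose, and $\circ$ and $\oslash$ for the entrywise product and quotient. A *trigonometric polynomial* is a finite linear combination of functions $e^{2i\pi\mu^\top x}$ with $\mu\in\mathbb R^D$. Sums, products and translates of trigonometric polynomials are trigonometric polynomials.

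### 2.1 Kernel definitions

**Definition 1.** A bounded continuous kernel $k$ is *harmonizable* if

$$k(x,x')=\int e^{2i\pi(\omega^\top x-\xi^\top x')}\,\nu(\mathrm d\omega,\mathrm d\xi)$$

for the Lebesgue–Stieltjes measure $\nu$ of a positive semidefinite function of bounded variation. A density of $\nu$ is called a *generalized spectral density* (GSD).

**Definition 2** (Shen et al., 2019). An *HMK with base kernel $g$* is a function

$$k_h(x,x')=\sum_{p=1}^P g\big((x-s_p)\circ\gamma_p,\,(x'-s_p)\circ\gamma_p\big)\;\phi_p(x-s_p)^\dagger B_p\,\phi_p(x'-s_p).\tag{1}$$

Its parameters are shifts $s_p\in\mathbb R^D$, scalings $\gamma_p\in(0,\infty)^D$, Hermitian positive definite matrices $B_p$, and the frequencies $\mu_{pq}\in\mathbb R^D$ of the feature vectors $\phi_p(x)=(e^{2i\pi\mu_{pq}^\top x})_{q=1}^{Q_p}$.

The main text of Shen et al. prints an ordinary transpose in (1). We follow the statement of the theorem in their supplement, since the conjugate transpose is needed for (1) to be a kernel.

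### 2.2 The density statement

Shen et al. take for $g$ a continuous, integrable, locally stationary kernel $k_{\mathrm{LS}}$ with a GSD. They assert that the family (1) is then dense in the harmonizable kernels for pointwise convergence. This tacitly excludes $g\equiv0$, for which every HMK vanishes. Under these hypotheses HMKs are themselves harmonizable, as they observe and as Section 2 of the supplement checks.

Density can mean approximation on each finite set. It can also mean the existence of a pointwise convergent sequence, as in Samo and Roberts (2015). The second statement implies the first, and we prove the second.

## 3 EXPRESSIVENESS OF HMK

In this section we prove the density theorem, give two variants, and compare the argument with earlier ones.

### 3.1 Density by coin tossing

**Theorem 1.** *Let $g$ be a continuous kernel that is not identically zero. Every bounded continuous kernel $k$, and in particular every harmonizable kernel, is the pointwise limit of a sequence of HMKs with base kernel $g$ and $P=1$.*

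*Proof.* **Step 1: sample the target.** For $n\ge1$ and $x\in\mathbb R^D$, define a random point $Z_n(x)$ as follows. Its $d$-th coordinate is the average of $n^3$ tosses of a coin that shows

$$\pm n\quad\text{with probability}\quad\tfrac12\big(1\pm\sin(x_d/n)\big),$$

all tosses being independent. This coordinate has mean $n\sin(x_d/n)\to x_d$ and variance at most $n^2/n^3=1/n$. By Chebyshev's inequality, $Z_n(x)\to x$ in probability. Generate $Z_n'(x')$ in the same way with fresh tosses. Since $k$ is bounded and continuous,

$$t_n(x,x'):=\mathbb E\,k\big(Z_n(x),Z_n'(x')\big)\longrightarrow k(x,x').\tag{2}$$

For fixed $n$, the point $Z_n(x)$ lies in a finite set $\{z_1,\dots,z_m\}$ that does not depend on $x$. The probability $w_j(x)$ that it equals $z_j$ is a sum of products of the coin probabilities, hence a real trigonometric polynomial. By independence,

$$t_n(x,x')=w(x)^\dagger K\,w(x'),\qquad K=\big(k(z_j,z_l)\big)_{j,l}\succeq0.\tag{3}$$

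**Step 2: read off the parameters.** Since $|g(x,x')|^2\le g(x,x)\,g(x',x')$ and $g\not\equiv0$, some point $a$ has $g(a,a)>0$. Put $s=-na$ and $\gamma=(1/n,\dots,1/n)$. Expanding each $w_j$ in exponentials of $x-s$ gives $w(x)=C\phi(x-s)$, with a constant matrix $C$ and a feature vector $\phi$ of some length $Q$. The matrix

$$B=\frac1{g(a,a)}\Big(C^\dagger KC+\frac{I}{nQ}\Big)$$

is Hermitian positive definite. By (3), the HMK with parameters $s,\gamma,\phi,B$ is

$$k_n(x,x')=\frac{g(a+x/n,\;a+x'/n)}{g(a,a)}\,\Big(t_n(x,x')+\frac{\phi(x-s)^\dagger\phi(x'-s)}{nQ}\Big).\tag{4}$$

The first factor tends to $1$ by continuity. The last fraction has modulus at most $1/n$, because the $Q$ entries of $\phi$ have modulus one. Hence (2) gives $k_n(x,x')\to k(x,x')$. $\square$

### 3.2 Interpolation on finite sets

If density is understood in the topology of pointwise convergence, Step 1 can be replaced by an exact formula. The target then needs no regularity.

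**Theorem 2.** *Let $g$ be as in Theorem 1 and let $k$ be any kernel. Given distinct points $z_1,\dots,z_m$ and $\varepsilon>0$, some HMK with base kernel $g$ and $P=1$ is within $\varepsilon$ of $k$ at every pair $(z_j,z_l)$.*

*Proof.* The trigonometric polynomials

$$w_j(x)=\prod_{l\ne j}\sin\Big(\frac\pi2\,\frac{(x-z_l)^\top(z_j-z_l)}{\|z_j-z_l\|^2}\Big)\tag{5}$$

satisfy $w_j(z_l)=\delta_{jl}$. So $w(x)^\dagger Kw(x')$ equals $k$ at every pair $(z_j,z_l)$. Step 2 applies with this fixed function in place of $t_n$, and (4) gives the claim for large $n$. $\square$

### 3.3 Locally uniform approximation

The construction also identifies the closure of the family in a stronger topology.

**Theorem 3.** *Let $g$ be as in Theorem 1. A function is a locally uniform limit of HMKs with base kernel $g$ if and only if it is a continuous kernel.*

*Proof.* The estimates are given in Section 1 of the supplement. $\square$

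### 3.4 Connection to previous work

The spectral argument of Shen et al. can be completed for general targets. Its opening appeal to the density of discrete measures must then be read in a weak topology, as it fails in total variation. A complete version has three tasks:

1. Truncate a complex Lebesgue–Stieltjes measure on $\mathbb R^{2D}$, controlling the tail by its total variation.
2. Show that the matrix of masses of grid cells inherits positive semidefiniteness from the spectral distribution function.
3. Pass to the limit in the mesh and the cutoff.

None of these arises above. The sums are finite from the start, $K$ is positive semidefinite by the definition of a kernel, and convergence follows from one mean and one variance. In Theorem 2 even that computation disappears. Harmonizability of the target is never used. Neither are integrability, local stationarity or the GSD of the base kernel.

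The ingredients have clear precedents:

- Step 1 is Bernstein's (1912) proof of the Weierstrass theorem (see also Feller, 1971, Chapter VII), with a sinusoidal bias and a growing scale. Wang and Ghosh (2026) use Bernstein polynomials for isotropic covariances.
- The form (3) is familiar from structured kernel interpolation (Wilson and Nickisch, 2015), and (5) is a trigonometric version of Lagrange's interpolation basis.
- Flattening the base kernel by letting $\gamma\to0$ is taken from Samo and Roberts (2015) and Shen et al. (2019). We add the shift to cover $g(0,0)=0$, and the usual diagonal jitter to make $B$ strictly positive definite.
- Locally uniform approximation of wider classes of covariances by harmonizable ones is known (Niemi, 1975; Feichtinger and Hörmann, 2026, Theorem 17).

What we claim as new is the combination of these devices into a proof of the HMK theorem.

## 4 CONCLUSION

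We have derived the density of harmonizable mixture kernels from one observation: a Gram matrix placed between two vectors of trigonometric polynomials has the form of the trigonometric factor of an HMK. Coin tossing supplies polynomials for which this expression converges to the target.

The construction is not meant as a numerical method, since it uses up to $(2n^3+1)^D$ frequencies. Convergence also cannot be uniform on the whole space in general. With an integrable Gaussian base kernel every HMK vanishes at infinity, whereas the harmonizable kernel $k\equiv1$ does not.

## References

S. Bernstein. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, 13:1–2, 1912.

H. G. Feichtinger and W. Hörmann. A distributional approach to generalized stochastic processes on locally compact Abelian groups. arXiv:2606.31316, 2026.

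W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

A. Jawaid, A. Karatas and J. Seewig. Regular Fourier features for nonstationary Gaussian processes. *Transactions on Machine Learning Research*, 2026. arXiv:2602.23006.

H. Niemi. Stochastic processes as Fourier transforms of stochastic measures. *Annales Academiae Scientiarum Fennicae, Series A I*, 591, 1975.

Y.-L. Kom Samo and S. Roberts. Generalized spectral kernels. arXiv:1506.02236, 2015.

Z. Shen, M. Heinonen and S. Kaski. Harmonizable mixture kernels with variational Fourier features. In *AISTATS*, 2019. arXiv:1810.04416.

Y. Wang and S. K. Ghosh. Nonparametric estimation of isotropic covariance function. arXiv:2604.22320, 2026.

A. G. Wilson and R. P. Adams. Gaussian process kernels for pattern discovery and extrapolation. In *ICML*, 2013.

A. G. Wilson and H. Nickisch. Kernel interpolation for scalable structured Gaussian processes (KISS-GP). In *ICML*, 2015.

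## Supplementary materials

### 1 Proof of Theorem 3

In this section we make (2) quantitative and remove the boundedness assumption.

**Theorem 3.** *Let $g$ be a continuous kernel that is not identically zero. A function is a locally uniform limit of HMKs with base kernel $g$ if and only if it is a continuous kernel.*

*Proof.* Sums and products of continuous kernels are continuous kernels, so every HMK is one. Locally uniform limits preserve both continuity and positive semidefiniteness.

Conversely, let $k$ be a continuous kernel, and suppose first that $|k|\le M$. Fix $R,\varepsilon>0$. Uniform continuity on compact sets gives $\delta>0$ such that, for $\|x\|,\|x'\|\le R$ and all $u,u'$,

$$|k(u,u')-k(x,x')|\le\varepsilon+\frac{2M}{\delta^2}\big(\|u-x\|^2+\|u'-x'\|^2\big).\tag{6}$$

The first term covers pairs $(u,u')$ within distance $\delta$ of $(x,x')$, and the second covers all other pairs. The mean and variance from Step 1, together with $|\sin v-v|\le|v|^3/6$, give

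$$\mathbb E\|Z_n(x)-x\|^2\le\frac Dn+\frac{R^6}{36n^4}.$$

Substituting $Z_n(x)$ and $Z_n'(x')$ in (6) and taking expectations yields

$$|t_n(x,x')-k(x,x')|\le\varepsilon+\frac{4M}{\delta^2}\Big(\frac Dn+\frac{R^6}{36n^4}\Big).$$

Thus $t_n\to k$ locally uniformly. The first factor in (4), call it $\rho_n$, tends to $1$ locally uniformly. Since $|t_n|\le M$, we have $|k_n-t_n|\le(M+1)|\rho_n-1|+1/n$. Hence $k_n\to k$ locally uniformly.

For unbounded $k$, let $\pi_R$ be the nearest-point projection onto the closed ball of radius $R$ about the origin. The kernel $k(\pi_Rx,\pi_Rx')$ is bounded and continuous, and it equals $k$ for $\|x\|,\|x'\|\le R$. By the bounded case, some HMK is within $1/R$ of $k$ on that set. Taking $R=1,2,\dots$ gives the required sequence. $\square$

### 2 Harmonizability of HMK

For completeness, we repeat in our notation the calculation of Shen et al. showing that their family lies inside the harmonizable class.

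Let $g$ be continuous and integrable with a GSD $S$, which is integrable by Definition 1. We take the continuous version of $S$, namely the generalized Fourier transform of $g$. It is positive semidefinite because $g$ is. A change of variables shows that a summand of (1), with the index $p$ dropped, has the integrable density

$$\widetilde S(\omega,\xi)=\frac{e^{-2i\pi s^\top(\omega-\xi)}}{\prod_d\gamma_d^2}\sum_{q,r}B_{qr}\,S\big((\omega+\mu_q)\oslash\gamma,\;(\xi+\mu_r)\oslash\gamma\big).$$

To see that $\widetilde S$ is positive semidefinite, it suffices by linearity to take $B=bb^\dagger$. Then $\sum_{j,l}\bar\alpha_j\alpha_l\widetilde S(\omega_j,\omega_l)$ is a positive multiple of the quadratic form of $S$ at the points $(\omega_l+\mu_r)\oslash\gamma$ with coefficients $\alpha_l\,e^{2i\pi s^\top\omega_l}\,\bar b_r$, so it is nonnegative. Summing over $p$ shows that every HMK with base kernel $g$ is harmonizable.
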